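# On Zero-Error Source Coding in Networks with Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider variable-length zero-error coding of correlated memoryless sources over an arbitrary strongly connected network of noiseless links. Some nodes are terminals. Each terminal demands all the sources and may hold side information, which we assume to be degraded from one terminal to the next. The other nodes are relays, which observe and demand nothing. When the joint distribution is strictly positive, we determine the rate region in single-letter form. It is the polyhedron given by the Slepian-Wolf cut-set bounds and one further condition: whenever two disjoint sets of nodes divide the terminals between them, their outgoing rates add up to at least the joint entropy of the sources. We also show that no description of this form holds for all distributions with zeros, because one bit of feedback can then replace arbitrarily many forward bits. Three examples illustrate the region.

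## I. INTRODUCTION

When a vanishing probability of error is allowed, multicast of correlated sources is governed by cut-set bounds [2]–[6]. Only the links that cross a cut towards the receiver count. Bakshi and Effros [1] showed that the links in the opposite direction matter once the error probability must be zero. For a source $X$, a receiver with side information $Y$, and a strictly positive joint distribution, they proved that the forward and feedback rates are characterized by

$$R_X\ge H(X|Y),\qquad R_X+R_Y\ge H(X).$$

They offered this two-node system as a step towards the rate tradeoffs of general networks with bidirectional links.

In this paper, we determine those tradeoffs for every strongly connected topology. We assume a strictly positive distribution and degraded side information, and we assume that every node with an observation demands all the sources. There may be any number of relays, and their rates may be far too small for them to decode. To our knowledge, no exact zero-error region for correlated sources was previously known on general topologies. The comparison of zero and vanishing error for fixed-length codes and independent messages [8] is a different question.

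A natural approach is to deliver estimates of the sources and then test whether they agree. Liang and Vaidya [9] do this for Byzantine broadcast and come within a factor of three of their cut bound. Alon, Efremenko, and Sudakov [10] show that linear equality tests on graphs are suboptimal, and improve them using Behrend's construction [11]. A theorem of Vrana and Christandl on entanglement [12], based on [13], yields tests that meet the minimum cut when every node holds a full estimate. Quadratic consistency checks also appear in polytope codes [14].

These tools leave two obstacles. A relay has no estimate with which to take part in a test. Also, if delivery and testing use separate bits, their rates add. We overcome both by running a linear network code over the integers. Every node, whether or not it can decode, reports the value of a quadratic form on the numbers it has seen. Lemma 1 shows that, for suitable forms, such reports certify the entire signal in the network. It extends the construction of [12] from coordinate subspaces to arbitrary rational subspaces, by a different proof, and its use of generic minimum-energy extensions is in the spirit of [15]. The test signal for one block is then added to the delivery signal for the next. Blocks are decoded forwards and certified backwards, an arrangement related to the chaining in [16].

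Section II sets up the model, and Section III contains the results. Theorem 1 gives an achievable region, and Theorem 2 shows that it is exact for positive distributions. Theorem 3 shows that distributions with zeros behave differently even on two nodes. Section IV gives examples. Two supporting lemmas are proved in the Appendix.

## II. PRELIMINARIES

A network is a finite strongly connected directed graph $(V,E)$ with a set of *terminals* $D=\{1,\dots,m\}\subseteq V$, where $m\ge2$. The other nodes are *relays*. For $T\subseteq V$, let $\partial T$ be the set of links from $T$ to $T^c$. For a vector $R$ indexed by links, write $R(\partial T)=\sum_{e\in\partial T}R_e$. We call $T$ a *cut* if both $T$ and $T^c$ contain a terminal. A *split* is a pair $(T,T')$ of disjoint cuts that together contain all terminals. A split may leave out some relays.

Terminal $v$ observes a source $X_v$ and side information $Y_v$. All alphabets are finite and may be singletons. The tuple of all these variables is drawn i.i.d. from a probability mass function $p$. Every terminal demands $X=(X_1,\dots,X_m)$, whose alphabet is $\mathcal X$. We assume throughout that the side information is *degraded*, meaning that

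$$X - Y_1 - Y_2-\cdots - Y_m$$

is a Markov chain. This includes the cases of no side information and of side information at one terminal. We call $p$ *positive* if it is nonzero on the whole product of the alphabets. For $A\subsetneq D$, put

$$H_A=H(X\mid X_{D\setminus A},Y_{D\setminus A}).$$

Logarithms are in base 2, and typicality means strong typicality.

A code of block length $n$ has a finite schedule of transmissions. In each, a specified link carries a binary string. The string is a function of the observations at the tail of the link and of the strings received there so far. Given the earlier strings on the same link, the possible strings must form a prefix-free set. The code is *zero-error* if every terminal outputs $X^n$ with probability one. The rate of a link is $1/n$ times the expected total length of its strings. Thus the sequence $M_e$ of strings on a link of rate $R_e$ satisfies $H(M_e)\le nR_e$.

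The region $\mathcal R_Z$ is the closure of the set of vectors that dominate the rates of some zero-error code. As in [1], a link with $R_e=0$ may therefore carry asymptotically zero rate. Any connected network fits the model once such feedback links are added.

Let $\mathcal R^*$ be the set of nonnegative vectors $R$ satisfying

$$R(\partial T)\ge H_{T\cap D}\quad\text{for every cut }T, \tag{1}$$

$$R(\partial T)+R(\partial T')\ge H(X)\quad\text{for every split }(T,T'). \tag{2}$$

Our codes operate the network as a *linear channel*. Fix positive integers $L$ and $k_e$, $e\in E$. One use of the channel has $L$ rounds, and link $e$ carries $k_e$ integers in each round. The terminals choose all their numbers before the first round, and these form the input $\alpha\in\mathbb Z^d$. A relay sends fixed integer linear combinations of the numbers it received in the previous round, and zeros in the first round.

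The numbers that node $v$ sends or receives then form a vector $P_v\alpha$, where $P_v$ is an integer matrix. Let $P_T$ be the matrices $P_v$, $v\in T$, stacked together, and let $\mathcal L_T\subseteq\mathbb R^d$ be the range of $P_T^\top$. Note that $P_V$ is injective. For $\emptyset\ne A\subsetneq D$, let $r(A)$ be the rank of the map from the numbers sent by $A$ to the numbers received by $D\setminus A$, with the other inputs held fixed.

The input to $N$ uses is a $d\times N$ matrix. For matrices, $\langle\cdot,\cdot\rangle$ denotes the entrywise inner product.

## III. RESULTS

We begin with the algebraic fact behind the verification step. It provides an energy that is a sum of local terms, together with a $\lambda$-dimensional space of signals. Each of these signals has the least energy among all inputs that look the same to terminal 1, and each terminal can tell the signals apart.

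*Lemma 1:* Let $P_v$, $v\in V$, be integer matrices with $d$ columns such that $P_V$ is injective and

$$\dim(\mathcal L_T\cap\mathcal L_{T^c})\ge\lambda\ge1\quad\text{for every cut }T.$$

Then there are symmetric positive definite integer matrices $W_v$ and a $d\times\lambda$ integer matrix $G$ such that, with $W=\sum_{v\in V}P_v^\top W_vP_v$,

(a) the columns of $WG$ lie in $\mathcal L_{\{1\}}$, and

(b) $P_vG$ is injective for every terminal $v$.

*Proof:* For positive definite $W_v$, the matrix $W$ is positive definite. For nonempty $T\subseteq V$, define

$$C_T=P_TW^{-1}P_1^\top,\qquad \rho(T)=\operatorname{rank}C_T.$$

The minors of $C_T$ are rational functions on the open set of positive definite tuples $(W_v)$. Hence there is a rational tuple at which every $\rho(T)$ takes its largest possible value. Fix such a tuple and scale it to be integral. We claim that $\rho(\{v\})\ge\lambda$ for every terminal $v$.

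Since $\{1\}$ is a cut, $\rho(\{1\})=\operatorname{rank}P_1\ge\lambda$. Suppose that the claim fails for $v$, and let $T\ni v$ be inclusion-maximal with $\rho(T)<\lambda$. Then $1\notin T$, so $T$ is a cut.

On $\mathcal L_T$, the map $\phi\mapsto P_1W^{-1}\phi$ has rank $\rho(T)<\lambda$. It therefore annihilates some nonzero $\phi\in\mathcal L_T\cap\mathcal L_{T^c}$. Write $\phi=P_T^\top a$ and $\eta=W^{-1}\phi$. Then $a^\top C_T=0$.

Fix $u\notin T$. By maximality, $\rho(T\cup\{u\})>\rho(T)$. So there is a vector $b$ with $C_Tb=0$ for which $\xi=W^{-1}P_1^\top b$ satisfies $P_u\xi\ne0$.

Replace $W_u$ by $W_u+\theta\Delta$, where $\Delta$ is symmetric and $\theta$ is small, and let $C(\theta)$ be the resulting $C_T$. Choose matrices $U,U'$ with $\rho(T)$ columns such that $U^\top C_TU'$ is invertible, taking the empty determinant to be 1. Since $a^\top C_T=0$ and $C_Tb=0$,

$$\det\big([U\ a]^\top C(\theta)[U'\ b]\big)=\theta\,\det(U^\top C_TU')\;a^\top C'(0)b+O(\theta^2).$$

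The left side vanishes, because the rank of $C(\theta)$ cannot exceed $\rho(T)$. Hence

$$0=a^\top C'(0)b=-(P_u\eta)^\top\Delta\,(P_u\xi).$$

This holds for every symmetric $\Delta$, and $P_u\xi\neq0$. Thus $P_u\eta=0$.

This is true for every $u\notin T$, so $\eta$ is orthogonal to $\mathcal L_{T^c}$. In particular $\phi^\top W^{-1}\phi=\phi^\top\eta=0$, which contradicts positive definiteness. The claim follows.

By the claim, for each terminal $v$ some $\lambda\times\lambda$ minor of $C_{\{v\}}Z$ is a nonzero polynomial in the entries of a matrix $Z$ with $\lambda$ columns. Choose an integer $Z$ at which none of these polynomials vanishes. Let $G$ be $W^{-1}P_1^\top Z$ with denominators cleared. ∎

The next theorem does not require $p$ to be positive.

*Theorem 1:* For every strongly connected network and every $p$ with degraded side information, $\mathcal R_Z\supseteq\mathcal R^*$.

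*Proof:* Let $R\in\mathcal R^*$ and $\epsilon>0$. Put $k_e=\lfloor R_e/\epsilon\rfloor+1$, so that $R_e<\epsilon k_e\le R_e+\epsilon$. Fix $L>|V|$, and put

$$L'=L-|V|,\qquad \lambda=L'\min_{\text{splits }(T,T')}\big(k(\partial T)+k(\partial T')\big).$$

Take the linear channel of Lemma 2 in the Appendix. It satisfies the hypothesis of Lemma 1 with this $\lambda$, so we obtain $W_v$, $W$, and $G$.

Fix an integer $Q\ge2$ and set $\beta=\epsilon/(L'\log Q)$. Every cut has an outgoing link. Hence (1), (2), and Lemma 2 give the strict inequalities

$$\beta\,r(A)\log Q>H_A\quad(\emptyset\ne A\subsetneq D),\qquad \beta\lambda\log Q>H(X). \tag{3}$$

By the first inequality, Lemma 3 in the Appendix supplies a *delivery code* for arbitrarily large $n$. It uses the channel $N=\lfloor\beta n\rfloor$ times, and its terminals send only numbers in $\{0,\dots,Q-1\}$. It comes with a map $h:\mathcal X^n\to\mathbb Z^{d\times N}$. With probability tending to one, every terminal outputs $X^n$ and the channel input equals $h(X^n)$.

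By the second inequality, for large $n$ there is a typical set $\mathcal A\subseteq\mathcal X^n$ of probability tending to one and an injection

$$c:\mathcal A\to\{0,\dots,Q-1\}^{\lambda\times N}.$$

Put $g(\mathbf x)=Gc(\mathbf x)$. We replace any output of the delivery code outside $\mathcal A$ by a fixed element of $\mathcal A$.

The zero-error code acts on $K$ source blocks of length $n$. Let $\mathbf w_i^v\in\mathcal A$ denote the estimate of block $i$ at terminal $v$. We use the conventions $g(\mathbf w_0^v)=0$ and $h(\mathbf w_{K+1}^v)=0$. The protocol is as follows.

1. In stage $i=1,\dots,K$, the terminals run the delivery code on block $i$, with two changes. Terminal $v$ adds its own rows of $g(\mathbf w^v_{i-1})$ to the numbers it sends. It subtracts the corresponding rows of $P_v\,g(\mathbf w^v_{i-1})$ from the numbers it receives. Its output is $\mathbf w_i^v$.

2. In stage $K+1$, terminal $v$ sends its own rows of $g(\mathbf w_K^v)$.

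3. Let $\alpha_i$ be the actual channel input in stage $i$. For each $i\le K+1$, every node $v$ computes
$$\sigma_i^v=\langle P_v\alpha_i,\,W_vP_v\alpha_i\rangle.$$
Every terminal $v$ also computes $\mu_i^v$, the part of $\langle Wh(\mathbf w_i^v),\alpha_i\rangle$ contributed by the rows that $v$ sent. These integers are routed to terminal 1.

4. Put $\hat\alpha_i^v=h(\mathbf w_i^v)+g(\mathbf w_{i-1}^v)$. Every terminal $v$ checks that each of its estimates agrees with its own source, and that for all $i\le K+1$,
$$P_v\alpha_i=P_v\hat\alpha_i^v. \tag{4}$$
Terminal 1 also checks that for all $i\le K+1$,
$$\sum_{v\in V}\sigma_i^v=\langle W\hat\alpha_i^1,\hat\alpha_i^1\rangle,\qquad \sum_{v\in D}\mu_i^v=\langle Wh(\mathbf w_i^1),\hat\alpha_i^1\rangle. \tag{5}$$

5. The outcomes are collected at terminal 1, and a one-bit verdict is flooded over all links. If every check has passed, the terminals output their estimates. Otherwise the uncompressed sources are routed to all terminals.

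We first show that the code never errs. Suppose that all checks pass. Let $2\le i\le K+1$, and assume that $h(\mathbf w_i^v)$ has the same value $h_i$ at all terminals. This holds for $i=K+1$ by convention. Write $\alpha=\alpha_i$ and $\hat\alpha=\hat\alpha_i^1$. Then (5) says that

$$\langle W\alpha,\alpha\rangle=\langle W\hat\alpha,\hat\alpha\rangle,\qquad\langle Wh_i,\alpha-\hat\alpha\rangle=0.$$

By (4), $P_1(\alpha-\hat\alpha)=0$. Lemma 1(a) therefore gives $\langle Wg(\mathbf w^1_{i-1}),\alpha-\hat\alpha\rangle=0$. It follows that $\langle W\hat\alpha,\alpha-\hat\alpha\rangle=0$, and so

$$\langle W(\alpha-\hat\alpha),\alpha-\hat\alpha\rangle=\langle W\alpha,\alpha\rangle-\langle W\hat\alpha,\hat\alpha\rangle-2\langle W\hat\alpha,\alpha-\hat\alpha\rangle=0.$$

Thus $\alpha=\hat\alpha$. Now (4) at any terminal $v$ becomes

$$P_vG\,c(\mathbf w_{i-1}^1)=P_vG\,c(\mathbf w_{i-1}^v).$$

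By Lemma 1(b), $\mathbf w_{i-1}^v=\mathbf w_{i-1}^1$. Descending induction on $i$ shows that all terminals have the same estimate of every block. Each component of that estimate was checked by the terminal that observes it, so the estimate is correct.

It remains to bound the rates. For fixed $K$, with probability tending to one, all $K$ blocks lie in $\mathcal A$ and the delivery code, run by itself, succeeds on each of them. In that event, induction on $i$ shows that the terms added and subtracted in step 1 cancel. Then $\alpha_i=\hat\alpha_i^v$ for all $i$ and $v$, and every check passes. The fallback in step 5 therefore has vanishing expected rate.

In every execution, all numbers sent in steps 1 and 2 have absolute value at most $\kappa Q$. The constant $\kappa$ depends only on the channel and on $G$. We encode each number with $\lceil\log(2\kappa Q+1)\rceil$ bits. Each integer in step 3 needs $O(\log n)$ bits. All string lengths are fixed, except those in the fallback, which are determined by the verdict. The prefix condition thus holds, and the rate of link $e$ is at most

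$$\frac{K+1}{K}\cdot\frac{L}{L'}\cdot\frac{\lceil\log(2\kappa Q+1)\rceil}{\log Q}\,(R_e+\epsilon)+o(1).$$

Let $n\to\infty$, then $K,Q\to\infty$, then $L\to\infty$, and finally $\epsilon\to0$. ∎

Our main result is that this region is exact for positive distributions.

*Theorem 2:* For every strongly connected network and every positive $p$ with degraded side information, $\mathcal R_Z=\mathcal R^*$.

*Proof:* By Theorem 1, it suffices to show that the rates of every zero-error code satisfy (1) and (2).

Let $T$ be a cut. Everything seen by the nodes in $T^c$ is determined by their observations and the strings on $\partial T$. One of these nodes outputs $X^n$. Hence

$$nH_{T\cap D}\le\sum_{e\in\partial T}H(M_e)\le nR(\partial T).$$

Now let $(T,T')$ be a split, and let $M$ consist of the strings on $\partial T\cup\partial T'$. The nodes outside $T\cup T'$ observe nothing, and every string entering that set is part of $M$. So $M$ determines all the strings they send. In particular, it determines the traffic between $T$ and $T^c$ in both directions.

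We apply the rectangle argument used in [1], [7]. Suppose that two realizations, with source sequences $\mathbf x$ and $\mathbf x'$, give the same $M$. Give the terminals in $T$ their observations from the first realization, and the other terminals their observations from the second. This mixed realization has positive probability.

By induction along the schedule, the nodes in $T$ behave as in the first realization, and those in $T^c$ behave as in the second. One terminal then outputs $\mathbf x$ and another outputs $\mathbf x'$. Both are correct, so $\mathbf x=\mathbf x'$. Thus $X^n$ is a function of $M$, and

$$nH(X)\le H(M)\le nR(\partial T)+nR(\partial T').\qquad∎$$

The system of [1] is the case $V=D=\{1,2\}$ with $X_2=X$, $Y_1=Y$, and the other variables constant. Every region derived in [1] is described by lower bounds on $R_X$ and $R_X+R_Y$, so a feedback bit is worth at most one forward bit. One might hope that distributions with zeros only require different right-hand sides in (1) and (2). The next theorem rules this out.

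Let $h_2$ be the binary entropy function. Let $h_2^{-1}$ be its inverse with values in $[0,1/2]$, extended by zero to negative arguments.

*Theorem 3:* For every integer $q\ge2$ and every $\epsilon>0$, there is a distribution of $(X,Y)$, with $X$ uniform on $q$ values, for which the two-node region contains $(R_X,R_Y)=(\epsilon,1+\epsilon)$, while each of its points satisfies

$$R_X+R_Y\ge h_2^{-1}(1-R_Y)\log q-2.$$

In particular, asymptotically zero feedback requires $R_X\ge\frac12\log q-2$.

*Proof:* Let $X$ be uniform on $\{1,\dots,q\}$, and let $S$ be an independent uniform sign. With probability $1-\delta$ put $U=X$. Otherwise choose $U$ uniformly among the $u\in\{1,\dots,q\}$ with $S(X-u)\ge0$. Let $Y=(S,U)$, where $0<\delta<1$.

For achievability, the receiver sends its $n$ signs, and the encoder returns $\sum_is_ix_i$. This sum equals $\sum_is_iu_i$ exactly when $\mathbf x=\mathbf u$. The receiver reports the outcome with one bit, and the encoder sends $\mathbf x$ if the sums differ. Taking $n$ large and then $\delta$ small gives the stated point.

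For the lower bound, fix any zero-error code, of any block length $n$, and a transcript $\pi$. Let $\mathcal B$ be the set of sequences $\mathbf x$ that occur with $\pi$. For $\mathbf x\in\mathcal B$, let $\mathcal S_{\mathbf x}$ be the set of sign vectors that occur with $(\mathbf x,\pi)$.

If $\mathbf s\in\mathcal S_{\mathbf x}$, then no other $\mathbf x'\in\mathcal B$ has $s_i(x_i'-x_i)\ge0$ for all $i$. Indeed, such an $\mathbf x'$ would be possible with the same side information as $\mathbf x$. By the rectangle argument it would also give the same transcript.

Let $\ell=\ell(\mathbf x,\pi)\in\{0,\dots,n\}$ be the largest integer with $|\mathcal S_{\mathbf x}|>\sum_{j<\ell}\binom nj$. We bound the number of $\mathbf x\in\mathcal B$ with a given $\ell$ by a dimension argument of the kind used in [20].

Multilinear polynomials of degree at most $n-\ell$ on $\{\pm1\}^n$ form a space of dimension greater than $2^n-|\mathcal S_{\mathbf x}|$. So one of them, $\varphi_{\mathbf x}$, vanishes outside $\mathcal S_{\mathbf x}$ and is nonzero at some point $\mathbf s^{\mathbf x}$. Define $f_{\mathbf x}(\mathbf x')=\varphi_{\mathbf x}(\mathbf s)$, where $s_i$ is the sign of $x_i'-x_i$, or $s_i^{\mathbf x}$ if $x_i'=x_i$.

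On $\mathcal B$, the function $f_{\mathbf x}$ is nonzero exactly at $\mathbf x$. These functions are therefore linearly independent. Each is a sum of functions of $n-\ell$ coordinates of $\mathbf x'$. Hence at most $2^nq^{n-\ell}$ members of $\mathcal B$ have a given $\ell$.

Let $\Pi$ be the random transcript and put $\tau=\mathbf E[\ell(X^n,\Pi)]/n$. Since $\log(n+1)\le n$, the count gives

$$H(X^n|\Pi)\le 2n+n(1-\tau)\log q.$$

Consequently $R_X+R_Y\ge\tau\log q-2$.

On the other hand, $|\mathcal S_{\mathbf x}|\le\sum_{j\le\ell}\binom nj$ and $H(\Pi|X^n)\le nR_Y$. By concavity,

$$n(1-R_Y)\le H(S^n|X^n,\Pi)\le n\,h_2(\min\{\tau,1/2\}).$$

Thus $\tau\ge h_2^{-1}(1-R_Y)$. The resulting bound extends to all of $\mathcal R_Z$ by monotonicity and continuity. ∎

## IV. DISCUSSION

By Fano's inequality and Lemmas 2 and 3, condition (1) alone describes the region for vanishing error. For positive distributions, condition (2) is therefore the entire price of zero error. The following examples all assume that $p$ is positive.

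*Example 1 (Symmetric links):* Suppose that every link has a reverse link of the same rate. Applied to $(T,T^c)$, condition (2) says $2R(\partial T)\ge H(X)$, and these inequalities imply all the others in (2). Zero error is thus achievable exactly when every cut satisfies

$$R(\partial T)\ge\max\{H_{T\cap D},\ H(X)/2\}.$$

In some networks the price is zero, even for dependent sources.

*Example 2 (Directed ring):* Let $m$ terminals without side information form a directed cycle, and let $R_v$ be the rate of the link into $v$. The region is

$$R_v\ge H(X|X_v)\ \text{ for all }v,\qquad R_u+R_v\ge H(X)\ \text{ for all }u\ne v.$$

It equals the vanishing-error region exactly when $H(X_u)+H(X_v)\le H(X)$ for all $u\ne v$. For $m=2$ this forces independence. For $m\ge3$ it holds throughout a neighborhood of any positive distribution of independent nonconstant sources.

The last example shows why splits cannot be replaced by ordinary cuts counted in both directions.

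*Example 3 (A relay that only listens):* Take two terminals with dependent sources and no side information, one relay $z$, and all six links. Let $R_{12}=H(X_1|X_2)$ and $R_{21}=H(X_2|X_1)$. If

$$R_{1z}=R_{2z}=I(X_1;X_2),\qquad R_{z1}=R_{z2}=0,$$

then (1) and (2) hold. Zero error is achievable although the relay sends at asymptotically zero rate. Now exchange the incoming and outgoing rates of the relay. The two-way rate across every cut is unchanged, but the split $(\{1\},\{2\})$ violates (2).

Noiseless broadcast links are also covered by Theorem 2. Such a link is equivalent to a relay with one incoming link and an outgoing link of the same rate to each listener, since each listener can simulate that relay.

We have not determined the region for side information that is not degraded, for source nodes that demand nothing, or for general distributions with zeros. Theorem 3 shows that the last case needs inequalities of a different kind.

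## APPENDIX

*Lemma 2:* Let $L'=L-|V|>0$. The integer coefficients at the relays can be chosen so that

(a) $r(A)\ge L'\min\{k(\partial T):T\cap D=A\}$ for all $\emptyset\ne A\subsetneq D$, and

(b) $\dim(\mathcal L_T\cap\mathcal L_{T^c})\ge L'\min\{k(\partial T_1)+k(\partial T_2):(T_1,T_2)\text{ is a split}\}$ for every cut $T$.

*Proof:* Call a family of simple directed paths *admissible* if each path starts at a terminal and has only relays in its interior, and each link $e$ is used at most $k_e$ times in total. Given an admissible family of $f$ paths, the relays can be set to forward along them. The last links of the paths then carry at least $fL'$ distinct coordinates of $\alpha$.

For (a), Menger's theorem gives $\min\{k(\partial T):T\cap D=A\}$ paths from $A$ to $D\setminus A$ that respect the multiplicities $k_e$. End each path at its first node in $D\setminus A$, and start it at the last node in $A$ before that. The family is admissible, so some choice of coefficients satisfies (a) for this $A$.

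For (b), Menger's theorem gives $k(\partial T_1)$ such paths from $D\cap T$ to $T^c$, for some $T_1$ with $D\cap T\subseteq T_1\subseteq T$. End each at its first node in $T^c$, and start it at the last terminal before that. All their links have tails in $T$.

In the same way, we obtain $k(\partial T_2)$ paths from $D\setminus T$ to $T$, where $D\setminus T\subseteq T_2\subseteq T^c$. All their links have tails in $T^c$. The union of the two families is admissible, and $(T_1,T_2)$ is a split. The last link of every path is seen on both sides of the cut, so the linear forms it carries lie in $\mathcal L_T\cap\mathcal L_{T^c}$. Thus, for some coefficients, the forms on the crossing links have the rank required in (b).

Each of these finitely many rank bounds is witnessed by a minor that is a nonzero polynomial in the coefficients. Choose an integer point at which none of these minors vanishes. ∎

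The final lemma uses standard methods: random mappings in deterministic networks [3], [17], [18], and nested backward decoding [19]. We prove it because Theorem 1 needs the channel input to be a function of the sources alone, with high probability.

*Lemma 3:* Fix a linear channel, an integer $Q\ge2$, and $\beta>0$ such that $\beta\,r(A)\log Q>H_A$ for all $\emptyset\neq A\subsetneq D$. Then, along a sequence $n\to\infty$, there are codes that use the channel $N=\lfloor\beta n\rfloor$ times, and maps $h:\mathcal X^n\to\mathbb Z^{d\times N}$, with the following properties. Whatever they receive, the terminals send only numbers in $\{0,\dots,Q-1\}$. With probability tending to one, every terminal outputs $X^n$ and the channel input is $h(X^n)$.

*Proof:* Choose $\beta'<\beta$ that still satisfies the hypothesis. Choose integers $F>m$ and $J$ with

$$\beta'\,\frac{F}{F-m}\Big(1+\frac1J\Big)^{m-1}<\beta.$$

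For an integer $\nu\to\infty$, put $n=\nu J^{m-1}$ and $t=\lceil\beta'\nu/(F-m)\rceil$.

A *session* has $F$ steps, each consisting of $t$ channel uses. Every terminal enters a session with some *data*. In each step, it sends a function of its data and of what it has received earlier in the session. All function values are chosen independently, with entries uniform on $\{0,\dots,Q-1\}$.

Compare two runs of a session. Let $A_0\ne\emptyset$ be the set of terminals whose data differ between the runs, and let $j\notin A_0$ be a terminal. Let $A_s$ be the set of terminals whose data or received numbers differ after step $s$. These sets increase with $s$.

Condition on the steps before $s$, and suppose that $A_{s-1}=A\not\ni j$. In step $s$, the terminals outside $A$ send the same numbers in both runs. Those in $A$ send independent uniform numbers in the two runs. So $A_s=A$ with probability at most $Q^{-t\,r(A)}$. The sets are unchanged in at least $F-m$ steps. A union bound over the choice of these steps gives

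$$\Pr[j\notin A_F]\le 2^F\max_{A_0\subseteq A\not\ni j}Q^{-\beta'\nu\,r(A)}. \tag{6}$$

Divide the source block into sub-blocks of length $\nu$, indexed by $\mathbf b=(b_m,\dots,b_2)\in\{1,\dots,J\}^{m-1}$. Run sessions indexed by $\mathbf z\in\{1,\dots,J+1\}^{m-1}$ in lexicographic order. For large $\nu$ they need at most $N$ channel uses, and zeros are sent in the remaining uses.

Put $\mathbf e_1=\mathbf 0$, and let $\mathbf e_j$ be the unit vector in coordinate $j$ for $j\ge2$. For each $j=1,\dots,m$, the data of terminal $v$ in session $\mathbf z$ include

- its estimate of all sources in sub-block $\mathbf z-\mathbf e_j$, if $v<j$;
- only its own source in sub-block $\mathbf z-\mathbf e_j$, if $v\ge j$.

Sub-blocks with indices out of range are omitted. In the *reference run*, every estimate is replaced by the true value. The channel input in that run depends only on the source sequence, and this defines $h$.

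Terminal $j$ decodes sub-block $\mathbf b$ from session $\mathbf b+\mathbf e_j$. Call $(b_m,\dots,b_{j+1})$ the $j$-prefix of $\mathbf b$. The other sub-blocks in this session are $\mathbf b+\mathbf e_j-\mathbf e_i$ for $i\ne j$. For $i>j$ they have a smaller $j$-prefix. For $i<j$ they have the same $j$-prefix and a larger coordinate $j$.

Accordingly, as soon as the sessions with a given $j$-prefix are over, terminal $j$ decodes the sub-blocks with that prefix in decreasing order of $b_j$. (For $j=1$ there is at most one.) It then always knows the other sub-blocks in the session it is using. The schedule is causal, because each estimate that terminal $v$ needs in session $\mathbf z$ has a smaller $v$-prefix than $\mathbf z$.

To decode, terminal $j$ looks for the unique candidate sub-block that is jointly typical with its side information and whose reference run reproduces its data and received numbers in the session. In the reference run, the true sub-block qualifies with probability tending to one.

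Consider a wrong candidate that reproduces the data of terminal $j$. The set $A_0$ of terminals whose data it changes is nonempty, contains $1,\dots,j-1$, and omits $j$. The candidate has the true components outside $A_0$. For any $\gamma>0$ and suitable typicality parameters, the number of typical candidates with a given $A_0$ is therefore at most

$$2^{\nu\,(H(X|X_{D\setminus A_0},Y_j)+\gamma)}.$$

If $A_0\subseteq A\not\ni j$, then $j$ is the first terminal outside $A$. The Markov chain gives

$$H(X|X_{D\setminus A_0},Y_j)\le H(X|X_{D\setminus A},Y_j)=H_A<\beta'\,r(A)\log Q.$$

By (6), for small $\gamma$ the probability that some wrong candidate qualifies tends to zero.

The number of decoding steps does not depend on $\nu$. So, for some choice of the random functions, all of them succeed in the reference run with probability tending to one. In that event, the actual run coincides with the reference run. ∎
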